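# Delay-independent stabilization of a damped Euler-Bernoulli beam by linear memoryless feedback: two torques suffice, one fails for a strong delayed term

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a hinged, structurally overdamped Euler-Bernoulli beam subject to a destabilizing force $\beta_0y(t)+\gamma y(t-h)$ and actuated by end torques. We ask whether a single linear memoryless state feedback can stabilize it for every constant delay $h$. First, for all parameter values, we construct such a feedback using both torques and finitely many modes. It yields an exponential input-to-state estimate for bounded delays of any size that are constant or vary slowly enough. Second, we prove that one torque is insufficient once $\gamma-\beta_0$ exceeds an absolute constant. For every bounded linear memoryless one-torque feedback, each interval of length $84\pi\alpha/\sqrt{\gamma-\beta_0}$, where $\alpha$ is the damping parameter, then contains a constant delay producing a sustained oscillation. The same holds for two-torque feedbacks that respect the mirror symmetry of the beam.

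## I. Introduction

Boundary stabilization in the presence of a state-delay is best understood for reaction-diffusion equations. Backstepping designs were given in [2], [3]. By spectral reduction, it was shown in [4] that a memoryless feedback acting at one boundary handles delays of any size, and an output feedback for constant delays followed in [5]. More recently, Ma, Wang, and Yu [6] proved that memoryless feedback suffices for rapidly stabilizable systems with an immediately compact semigroup and a constant delay. In [4]–[6], the operator multiplying the delayed state is a scalar. It commutes with the closed-loop generator and can be dominated by fast pole placement.

This mechanism is lost for a beam, where the delayed displacement acts on the velocity. Lhachemi and Shorten [1] stabilized a damped Euler-Bernoulli beam by a memoryless modal feedback, with one or two end torques, under a linear matrix inequality (LMI) that limits the size of the delay. In their example, the certified delay is $0.038$ with one torque and $0.239$ with two. Other work on delayed beams, such as [7], treats delayed terms dominated by the damping.

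The example of [1] suggests a question. Is the limit on the delay, with its dependence on the number of torques, due to the design, or does it constrain all memoryless feedbacks? Upper bounds on achievable delay margins are known for a delay in the control loop [8], where they come from interpolation constraints at unstable poles. Here the delay acts on infinitely many modes at once, and the designer may feed back arbitrarily many of them with arbitrarily large gains.

We show that the answer depends on the actuation. With two torques the limit on the size of the delay can always be removed, for constant or slowly varying delays. With one torque and a strong delayed term it cannot: the achievable margin is $O((\gamma-\beta_0)^{-1/2})$. In that regime the second torque removes the limit only if the feedback breaks the mirror symmetry. To the best of our knowledge, neither the construction nor the obstruction has been reported.

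Both results use the two-variable characteristic function of delay-independent stability theory [9]. The construction reduces to polynomial interpolation. The obstruction borrows the logarithmic derivative and growth arguments of Nevanlinna theory [10], in the spirit of Cartan's work on zero-free functions [11]. Value distribution theory has been used before to limit simultaneous stabilization [12].

Section II describes the model, and Section III states the results. Sections IV and V treat the two-torque design, for the truncated model and then for the beam. Section VI proves the obstruction. Section VII revisits the example of [1], and Section VIII concludes.

## II. Problem setting

### A. Notations

The state space is $\mathcal H=(H^2(0,1)\cap H_0^1(0,1))\times L^2(0,1)$, with $\|(y_1,y_2)\|^2=\|y_1''\|_{L^2}^2+\|y_2\|_{L^2}^2$. We set $a_n=n^2\pi^2$ and $b_n=\sqrt2\,n\pi$. The vector $e_n$ is $(1,0)^\top$ for odd $n$ and $(0,1)^\top$ for even $n$. The positive constants $c,C$ may change from line to line.

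### B. Model and control objective

For $\alpha>1$, $\beta_0\ge0$, $\gamma>0$, and $\beta=\beta_0+\gamma$, the model of [1] is

$$
\begin{aligned}
&y_{tt}=-y_{xxxx}+2\alpha y_{txx}+\beta_0y+\gamma y(t-h(t),x)+d_d,\\
&y(t,0)=y(t,1)=0,\\
&(y_{xx}(t,0),y_{xx}(t,1))=u(t)+d_b(t).
\end{aligned}\tag{1}
$$

The state $X=(y,y_t)$ equals $\Phi$ on $[-h_M,0]$. We call the data *admissible* if $\Phi\in\mathcal C^0([-h_M,0];\mathcal H)$, $d_d\in\mathcal C^0(\mathbb R_+;L^2(0,1))$, $d_b\in\mathcal C^1(\mathbb R_+;\mathbb R^2)$, and $h$ is continuous with $0<h_m\le h\le h_M$.

A *memoryless feedback* is a law $u=(u_1,u_2)=\mathcal KX(t)$ with $\mathcal K\in\mathcal L(\mathcal H,\mathbb R^2)$. It *uses one torque* if one component of $\mathcal K$ is zero. It is *symmetric* if reflecting the state by $x\mapsto1-x$ exchanges $u_1$ and $u_2$. The objective is to find a single $\mathcal K$ that stabilizes (1) for all constant delays.

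## III. Spectral decomposition and main results

### A. Spectral decomposition

Let $q_n$ and $d_n$ be the coefficients of $y$ and $d_d$ in the basis $\sqrt2\sin(n\pi\cdot)$. Then $\|X\|^2=\sum_n(a_n^2q_n^2+\dot q_n^2)$. Put $v=(u_1+u_2,u_1-u_2)^\top$, and define $\tilde d_b$ from $d_b$ in the same way. Integration by parts gives

$$
\ddot q_n+2\alpha a_n\dot q_n+a_n^2q_n=\beta_0q_n+\gamma q_n(t-h(t))-b_ne_n^\top(v+\tilde d_b)+d_n. \tag{2}
$$

Thus $v_1$ drives the odd modes and $v_2$ the even ones. A memoryless feedback takes the form

$$
v=\sum_{n\ge1}b_n^{-1}(k_nq_n+l_n\dot q_n),\qquad k_n,l_n\in\mathbb R^2, \tag{3}
$$

with $(k_n/n^3)$ and $(l_n/n)$ square summable. It is symmetric exactly when $v_1$ depends only on odd modes and $v_2$ only on even modes.

We say that (3) has *order* $N_0$ if $k_n=l_n=0$ for $n>N_0$. These are the feedbacks considered in [1]. We use the following result of [1, Secs. III-A and III-D]: for any feedback of finite order and any admissible data, the closed loop has a unique mild solution $X\in\mathcal C^0(\mathbb R_+;\mathcal H)$, and this solution satisfies (2). The modal coordinates of [1] are related to $(q_n,\dot q_n)$ by invertible $2\times2$ matrices.

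### B. The two-variable characteristic function

We replace $\beta_0+\gamma e^{-sh}$ by an independent variable $\mu$ and write

$$
\Delta(a)=s^2+2\alpha as+a^2-\mu=(a-z)(a-w),\qquad \Delta_n=\Delta(a_n),
$$

where

$$
z+w=-2\alpha s,\qquad zw=s^2-\mu. \tag{4}
$$

Let $\Omega=\{(s,\mu)\in\mathbb C^2:\operatorname{Re}s\ge0,\ |\mu|\le\beta\}$.

**Lemma III.1.** *On $\Omega$, we have $\operatorname{Re}z,\operatorname{Re}w\le\sqrt\beta$, $|z|+|w|\le C(1+|s|)$, and*

$$
|\Delta(a)|\ge a^2+|s|^2-\beta\qquad(a\ge0). \tag{5}
$$

**Proof.** With $\lambda=\alpha+\sqrt{\alpha^2-1}$, we have $\Delta(a)=(a+\lambda s)(a+s/\lambda)-\mu$. At $a=z$, both factors have real part at least $\operatorname{Re}z$, which gives the first claim. The second follows from (4). For $a\ge0$, the squared modulus of the product is at least
$$(a^2+\lambda^2|s|^2)(a^2+|s|^2/\lambda^2)\ge(a^2+|s|^2)^2.\qquad\square$$

For a feedback of order $N_0$, the vector $Y=(q_1,\dots,q_{N_0},\dot q_1,\dots,\dot q_{N_0})^\top$ satisfies

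$$
\dot Y(t)=FY(t)+GY(t-h(t))+d(t), \tag{6}
$$

with constant matrices $F,G$ and $\|d\|\le C(\|d_d\|+\|d_b\|)$. By Sylvester's determinant identity, $\det(sI-F-\zeta G)=\chi(s,\beta_0+\gamma\zeta)$, where $\chi$ is the polynomial

$$
\chi(s,\mu)=\det\mathcal M\prod_{n\le N_0}\Delta_n,\qquad
\mathcal M=I_2+\sum_{n\le N_0}\frac{(k_n+sl_n)e_n^\top}{\Delta_n}. \tag{7}
$$

### C. Main results

**Theorem III.2 (two torques).** *Let $\alpha>1$, $\beta_0\ge0$, and $\gamma>0$. There exist a memoryless feedback of finite order, depending only on $\alpha$ and $\beta$, and constants $\eta,c,C>0$ with the following property. For all $0<h_m\le h_M$ and all admissible data with $h$ being $\eta$-Lipschitz,*

$$
\|X(t)\|\le Ce^{-\kappa t}\sup_{[-h_M,0]}\|\Phi\|
+C\sup_{\tau\in[0,t]}e^{-\kappa(t-\tau)}\big(\|d_d(\tau)\|+\|d_b(\tau)\|\big) \tag{8}
$$

*for all $t\ge0$, where $\kappa=c/(1+h_M)$.*

**Theorem III.3 (one torque or symmetric feedback).** *There is an absolute constant $\gamma_*>0$ with the following property. Let $\alpha>1$, $\beta_0\ge0$, and $\gamma-\beta_0\ge\gamma_*$. Consider a memoryless feedback, of finite order or not, that uses one torque or is symmetric. Then every closed interval in $(0,\infty)$ of length*

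$$
\ell=\frac{84\pi\alpha}{\sqrt{\gamma-\beta_0}}
$$

*contains a constant delay for which the undisturbed closed loop has a nonzero periodic solution.*

**Remark III.4.** The LMI of [1] does not involve $h_m$. Hence, when $\gamma-\beta_0\ge\gamma_*$, no one-torque gain of any order satisfies the hypotheses of the main theorem of [1] with $h_M>\ell$. A less conservative stability test cannot remove this bound.

**Remark III.5.** In Theorem III.2, only the decay rate depends on $h_M$. The rate bound $\eta$ depends on the beam and may be very small. The result of [1] allows arbitrarily fast variations of a small delay, and is therefore not contained in Theorem III.2.

## IV. Design and stability of the truncated model

### A. Construction of the feedback gain

**Lemma IV.1.** *For every sufficiently large even $N_0$, there is a feedback of order $N_0$, depending only on $\alpha$, $\beta$, and $N_0$, such that $\chi$ has no zero in $\Omega$.*

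**Proof.** Fix $N\ge1$ with $a_{N+1}^2\ge2\beta$, and let $\Pi(z)=\prod_{n\le N}(a_n-z)$.

*Step 1: interpolation.* Let $m_0=\max(N,\lceil2\beta\rceil)$. For an integer $p>a_N$ with $p^2>m_0$, set $E(z)=(1-z/p)^{p^2}$. Let $\Psi$ be the real polynomial of degree less than $N$ such that

$$
\Psi(a_n)=(-1)^nE(a_n),\qquad1\le n\le N.
$$

Since $0<E(a_n)\le e^{-pa_n}$, the coefficients of $\Psi$ tend to zero as $p\to\infty$. On the other hand, $(1+x/m)^m$ is nondecreasing in $m>\max(0,-x)$. Thus (5) gives, on $\Omega$,

$$
|E(z)E(w)|=\left|\frac{\Delta(p)}{p^2}\right|^{p^2}
\ge\left(1+\frac{|s|^2-\beta}{m_0}\right)^{m_0}\ge c(1+|s|)^{2N},
$$

with $c$ independent of $p$. By Lemma III.1, we can fix $p$ so that $\theta=\Psi/E$ satisfies

$$
|\theta(z)\theta(w)|\le1/2\quad\text{on }\Omega. \tag{9}
$$

As $p>\sqrt\beta$ and $\deg\Psi<\deg E$, the function $\theta$ is bounded on $\operatorname{Re}z\le\sqrt\beta$.

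*Step 2: use of the stable modes.* For an integer $J\ge N$, define

$$
Q_1(z)=\prod_{j=1}^{p^2-N}(a_{2J+2j-1}-z),\qquad
Q_2(z)=\prod_{j=1}^{p^2-N}(a_{2J+2j}-z),
$$

$$
f_1=p^{p^2}\frac{E-\Psi}{\Pi Q_1},\qquad f_2=p^{p^2}\frac{E+\Psi}{\Pi Q_2}.
$$

Both functions tend to $1$ at infinity. The interpolation conditions cancel the even-indexed poles of $f_1$ and the odd-indexed poles of $f_2$. Hence there are real numbers $c_n$, finitely many of them nonzero, such that

$$
f_1(z)=1+\sum_{n\text{ odd}}\frac{c_n}{a_n-z},\qquad
f_2(z)=1+\sum_{n\text{ even}}\frac{c_n}{a_n-z}. \tag{10}
$$

Let $\mathcal N=\frac12\big(f_1(z)f_2(w)+f_1(w)f_2(z)\big)$. Then

$$
\Pi(z)\Pi(w)\mathcal N=\frac{\Delta(p)^{p^2}}{Q_1(z)Q_1(w)}\,\vartheta,
$$

where

$$
2\vartheta=(1-\theta(z))(1+\theta(w))\frac{Q_1(w)}{Q_2(w)}
+(1-\theta(w))(1+\theta(z))\frac{Q_1(z)}{Q_2(z)}.
$$

For $n>N$ and $\operatorname{Re}z\le\sqrt\beta$,

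$$
\left|\frac{a_n-z}{a_{n+1}-z}-1\right|\le\frac{a_{n+1}-a_n}{a_{n+1}-\sqrt\beta}=O(1/n).
$$

The number of factors in $Q_1/Q_2$ is fixed. Therefore $\vartheta\to1-\theta(z)\theta(w)$ uniformly on $\Omega$ as $J\to\infty$. Using (9), fix $J$ so that $|\vartheta|\ge1/4$. Since $Q_1(z)Q_1(w)$ is a product of $p^2-N$ factors $\Delta_n$, (5) yields

$$
|\Pi(z)\Pi(w)\mathcal N|\ge c(1+|s|)^{2N}\quad\text{on }\Omega. \tag{11}
$$

Here and below, removable singularities are filled in by continuity.

*Step 3: realization by constant gains.* Let $N_0$ be even and larger than all the indices used so far. Put $\bar c=\sum_{n\text{ even}}c_n$ and $g_n=c_n(a_n+\bar c,\,1)^\top$. Define

$$
(k_n,l_n)=
\begin{cases}
(g_n,\ 0),&n<N_0\text{ odd},\\
(a_ng_n,\ \alpha g_n),&n<N_0\text{ even},\\
(0,\ -\alpha a_{N_0}^2e_1),&n=N_0.
\end{cases}\tag{12}
$$

From (4), we have

$$
\frac1{a-z}-\frac1{a-w}=\frac{z-w}{\Delta(a)},\qquad
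\frac1{a-z}+\frac1{a-w}=\frac{2(a+\alpha s)}{\Delta(a)}.
$$

Together with $z/(a-z)=a/(a-z)-1$ and (10), these identities give

$$
\begin{bmatrix}1&-\bar c\\0&1\end{bmatrix}\mathcal M=
\begin{bmatrix}
\dfrac{zf_1(z)-wf_1(w)}{z-w}&\dfrac{zf_2(z)+wf_2(w)}2+\Upsilon\\[3mm]
\dfrac{f_1(z)-f_1(w)}{z-w}&\dfrac{f_2(z)+f_2(w)}2
\end{bmatrix},
$$

where $\Upsilon=\alpha s(1-a_{N_0}^2/\Delta_{N_0})$. Expanding the determinant, we obtain

$$
\det\mathcal M=\mathcal N-\Upsilon\sum_{n\text{ odd}}\frac{c_n}{\Delta_n}.
$$

By (5), the following bounds hold on $\Omega$ with $C$ independent of $N_0$:

$$
|\Upsilon|\le\frac{C(1+|s|)^2}{a_{N_0}},\qquad
\left|\Pi(z)\Pi(w)\sum_{n\text{ odd}}\frac{c_n}{\Delta_n}\right|\le C(1+|s|)^{2N-2}.
$$

By (11), $\Pi(z)\Pi(w)\det\mathcal M$ has no zero in $\Omega$ for large $N_0$. The remaining factors of $\chi$ are the $\Delta_n$ with $n>N$, which do not vanish there. $\square$

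### B. Input-to-state estimate for the truncated model

That robustness to time-invariant perturbations extends to slowly varying ones is a known principle; see [13]. We include a proof to obtain constants that do not depend on $h_M$.

For a fixed horizon $t$, write $\|f\|_\kappa=\operatorname{ess\,sup}_{0\le\tau\le t}e^{\kappa\tau}\|f(\tau)\|$.

**Lemma IV.2.** *Assume that $\det(sI-F-\zeta G)\ne0$ for $\operatorname{Re}s\ge0$ and $|\zeta|\le1$. There exist $\eta,c,C>0$, depending only on $F$ and $G$, such that the solutions of (6) satisfy*

$$
\|Y\|_\kappa\le C\Big(\sup_{[-h_M,0]}\|Y\|+\|d\|_\kappa\Big)
$$

*whenever $h:\mathbb R_+\to[0,h_M]$ is $\eta$-Lipschitz and $0<\kappa\le c/(1+h_M)$.*

**Proof.** On $L^\infty(0,t)$, with functions extended by zero to negative times, define

$$
\mathsf Sf(\tau)=\int_0^\tau e^{F(\tau-\tau')}f(\tau')\,d\tau',\qquad
\mathsf Df(\tau)=f(\tau-h(\tau)),\qquad\mathsf V=\mathsf SG.
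$$

Operator norms refer to $\|\cdot\|_\kappa$. In particular, $\|\mathsf D\|\le e^{\kappa h_M}$.

The matrix $F$ is Hurwitz, and $\hat V(s)=(sI-F)^{-1}G=O(1/|s|)$. By compactness, there are $\kappa_0>0$ and $\varrho>1$ such that $F+2\kappa_0I$ is Hurwitz and $(I-\zeta\hat V(s))^{-1}$ is bounded for $\operatorname{Re}s\ge-2\kappa_0$, $|\zeta|\le\varrho$. Cauchy's estimate in $\zeta$, applied to $\hat V^{k-2}$, gives

$$
\|\hat V(s)^k\|\le C\varrho^{-k}(1+|s|)^{-2},\qquad k\ge2.
$$

By Laplace inversion, the convolution kernel of $\mathsf V^k$ is bounded by $C\varrho^{-k}e^{-2\kappa_0\tau}$. Fix $k$ such that $\|\mathsf V^k\|\le1/8$ for all $\kappa\in(0,\kappa_0]$. With $c=\min(\kappa_0,k^{-1}\log2)$, we have $\|\mathsf D\|^k\le2$.

For $\eta\le1/2$, the map $\tau\mapsto\tau-h(\tau)$ is bi-Lipschitz. The function $\mathsf{DS}f$ vanishes at $0$ and has derivative $(1-\dot h)\mathsf D(F\mathsf Sf+f)$ almost everywhere. Hence

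$$
\mathsf{DS}-\mathsf{SD}=-\mathsf S\,\dot h\,\mathsf D(F\mathsf S+I).
$$

It follows that $\|\mathsf{DV}-\mathsf{VD}\|\le C\eta$ and, $k$ being fixed, $\|(\mathsf{VD})^k-\mathsf V^k\mathsf D^k\|\le C\eta$. Thus $\|(\mathsf{VD})^k\|\le1/2$ for a small $\eta$ independent of $h_M$ and $t$.

Finally, $Y=\mathsf{VD}Y+\phi$, where $\phi$ collects the contributions of $Y(0)$, the history, and $d$. The history acts as a forcing term only on $[0,h_M]$, so $\|\phi\|_\kappa\le C(\sup_{[-h_M,0]}\|Y\|+\|d\|_\kappa)$. The claim follows from $Y=(\mathsf{VD})^kY+\sum_{j=0}^{k-1}(\mathsf{VD})^j\phi$. $\square$

## V. Input-to-state stability of the infinite-dimensional system

**Lemma V.1.** *Consider a feedback of order $N_0$ such that $a_{N_0+1}^2>\beta$ and $\chi$ has no zero in $\Omega$. Then there are $\eta,c,C>0$ for which (8) holds as stated in Theorem III.2.*

**Proof.** By (5), the hypotheses persist if we increase $N_0$ by adding zero gains. Lemma IV.2 bounds $\|Y\|_\kappa$, and hence $\|v\|_\kappa$, by

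$$
C\Big(\sup\|\Phi\|+\|d_d\|_\kappa+\|d_b\|_\kappa\Big).
$$

For $n>N_0$, let $Z_n=(a_nq_n,\dot q_n)^\top$. Then $\dot Z_n=a_nF_\alpha Z_n+(0,r_n)^\top$, where $r_n$ is the right-hand side of (2) and

$$
F_\alpha=\begin{bmatrix}0&1\\-1&-2\alpha\end{bmatrix},\qquad
\|e^{F_\alpha\tau}\|\le C_\alpha e^{-\tau/\lambda}.
$$

Decrease $c$ so that $\kappa\le a_1/(2\lambda)$, and recall that $e^{\kappa h_M}\le2$. We apply variation of constants to $Z=(Z_n)_{n>N_0}\in\ell^2$. Estimating the boundary term mode by mode and the other terms in $\ell^2$, we get

$$
\begin{aligned}
\|Z\|_\kappa\le{}&\frac{4\lambda C_\alpha\beta}{a_{N_0+1}^2}\|Z\|_\kappa
+C\big(\sup\|\Phi\|+\|d_d\|_\kappa\big)\\
&+2\lambda C_\alpha\Big(\sum_n\frac{b_n^2}{a_n^2}\Big)^{1/2}\|v+\tilde d_b\|_\kappa .
\end{aligned}
$$

The series converges, and $\|Z\|_\kappa$ is finite because $X$ is continuous. With $N_0$ chosen large enough at the outset, the first term is absorbed. Adding the estimates of $Y$ and $Z$ and multiplying by $e^{-\kappa t}$ gives (8). $\square$

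**Proof of Theorem III.2.** Apply Lemma V.1 to the feedback (12) of Lemma IV.1. $\square$

## VI. Limitation of one-torque and symmetric feedbacks

In this section, $c$ and $C$ are absolute constants. For $\nu\ge2\pi$, define

$$
P(z)=\frac{\sin(\nu\sqrt z)}{\nu\sqrt z}=\prod_{n\ge1}\Big(1-\frac z{\xi_n}\Big),\qquad \xi_n=\Big(\frac{n\pi}\nu\Big)^2.
$$

Let $f,g$ be meromorphic on $\mathbb C$. Assume that their poles are simple, lie among the $\xi_n$, and have real residues. Set

$$
\begin{aligned}
U(z,w)&=f(z)-f(w)+(z+w)\big(g(z)-g(w)\big),\\
R(z,w)&=P(z)P(w)\frac{U(z,w)}{z-w}.
\end{aligned}\tag{13}
$$

The function $R$ is entire and symmetric. After rescaling, every single-input characteristic function has this form, so the following result is the core of Theorem III.3.

**Proposition VI.1.** *There is an absolute constant $\nu_0$ such that, for $\nu\ge\nu_0$, every function $R$ of the form (13) has a zero with $z+w\in i[1,3]$ and $|z|,|w|\le20$.*

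The difficulty is that nothing bounds $f$ and $g$. We first show that the absence of zeros forces a growth bound on $R$. We then show that this bound is incompatible with the residues.

### A. Preliminary lemma

Let $D_r=\{z:|z-i|\le r\}$. Integrals over discs are taken with respect to area, and $\phi^\pm=\max(\pm\phi,0)$. The following standard estimates are proved in the Appendix.

**Lemma VI.2.** *Let $4\le r\le18$ and $0<\delta\le1$.*

*(a) If $\phi$ is subharmonic near $D_r$ and $z_0\in D_2$, then*
$$\int_{D_r}|\phi|\le C\Big(\int_{D_r}\phi^++\phi^-(z_0)\Big).$$

*(b) Let $\varphi$ be holomorphic near $D_r$, with $|\varphi|\le1$ on $D_r$ and $|\varphi(z_0)|\ge e^{-\tau}$ for some $z_0\in D_1$ and $\tau\ge2$. On any segment of length $2\delta$ in $D_{r-2\delta}$, the mean of $\log(1+|\varphi'/\varphi|+|\varphi''/\varphi|)$ is at most $C\log(\tau/\delta)$.*

*(c) On $D_{18}$, we have $|P|+|P'|+|P''|\le e^{C\nu}$ and $|P(z)|\ge c\min_n|z-\xi_n|$.*

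### B. A growth bound independent of the gains

Throughout this subsection, assume that $R$ has no zero in the set specified in Proposition VI.1. For $\sigma\in[1,3]$, the function

$$
H_\sigma(z)=\log|R(z,i\sigma-z)|
$$

is then harmonic near $D_{18}$, and $H_\sigma(z)=H_\sigma(i\sigma-z)$. Define

$$
m(r)=\max_{D_r\times D_r}\log|R|,\qquad T(r)=2+m(r)-m(1).
$$

The functions $A=P^3(f''+2g')$ and $B=P^3g''$ are entire, so $W=\log(|A|+|B|)$ is subharmonic. The next lemma shows that, on average, the $H_\sigma$ are close to this single function.

**Lemma VI.3.** *Let $\rho\ge5$, $0<\delta\le1$, and $\rho+4\delta\le18$. Denote by $\langle\cdot\rangle$ the mean over $\sigma\in[2-\delta,2+\delta]$. Then*

$$
\Big\langle\int_{D_\rho}|H_\sigma-W|\Big\rangle\le CL,\qquad
L=\nu+\log\frac{T(\rho+4\delta)}\delta .
$$

**Proof.** Differentiating (13) gives $P(z)^3\partial_z^2U=A(z)+(z+w)B(z)$. Setting $w=i\sigma-z$ after differentiation, we define the holomorphic function

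$$
\Gamma_\sigma(z)=\frac{P(w)\big(A(z)+i\sigma B(z)\big)}{R(z,w)}
=\frac{P(z)^3}{R(z,w)}\,\partial_z^2\!\left[\frac{(z-w)R(z,w)}{P(z)}\right]. \tag{14}
$$

The second expression shows that

$$
|\Gamma_\sigma|\le e^{C\nu}\big(1+|\partial_zR/R|+|\partial_z^2R/R|\big). \tag{15}
$$

It also gives $\Gamma_\sigma(\xi_1)=2P'(\xi_1)^2(2\xi_1-i\sigma)$. Since $P'(\xi_1)=-\nu^2/(2\pi^2)$,

$$
|\Gamma_\sigma(\xi_1)|\ge1. \tag{16}
$$

Let $r=\rho+4\delta$, and let $(z_0,w_0)\in D_1\times D_1$ attain $m(1)$. Put $\tau(w)=2+m(r)-\log|R(z_0,w)|$. Lemma VI.2(a), applied to $\log|R(z_0,\cdot)|-m(r)$ at $w_0$, gives $\int_{D_r}\tau\le CT(r)$. By concavity,
$$\int_{D_r}\log\tau\le C\log T(r).$$

For almost every $w\in D_{\rho+\delta}$, apply Lemma VI.2(b) to $e^{-m(r)}R(\cdot,w)$ on the segment $\{i\sigma-w:|\sigma-2|\le\delta\}$. Integrate in $w$ and substitute $z=i\sigma-w$. By (15),
$$\Big\langle\int_{D_\rho}\log^+|\Gamma_\sigma|\Big\rangle\le CL.$$
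As $\xi_1\in D_2$, Lemma VI.2(a) and (16) give the same bound for $\big|\log|\Gamma_\sigma|\big|$.

By the first expression in (14),

$$
H_\sigma-W=\log|P(i\sigma-z)|+\log\frac{|A+i\sigma B|}{|A|+|B|}-\log|\Gamma_\sigma|.
$$

The first term has $L^1(D_\rho)$ norm at most $C\nu$, by Lemma VI.2(a),(c) and $P(0)=1$.

For fixed $z$, the ratio in the second term is at most $3$. It is at least $3/7$ if $|B|\le|A|/6$. Otherwise it is at least $|\sigma-\sigma_0|/7$ for some real $\sigma_0$. Thus the mean absolute value of its logarithm is at most $C\log(2/\delta)$. Adding the three bounds completes the proof. $\square$

**Lemma VI.4.** *We have $T(9)\le C\nu$.*

**Proof.** Fix $r\in[9,18)$. Set $\delta=(18-r)/18$ and $\rho=r+5\delta$, and take $L$ from Lemma VI.3.

*Step 1: a bound on $W$.* Choose $\sigma_*\in[2-\delta,2+\delta]$ such that $H=H_{\sigma_*}$ satisfies $\int_{D_\rho}|H-W|\le CL$. Then $\langle\int_{D_\rho}|H-H_\sigma|\rangle\le CL$. The symmetry of each $H_\sigma$ yields

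$$
\Big\langle\int_{D_{\rho-\delta}}|H(z)-H(i\sigma-z)|\Big\rangle\le CL.
$$

Let $\phi=\partial H/\partial z$, which is holomorphic. For $z\in D_{\rho-2\delta}$, interior estimates for harmonic functions give

$$
\langle|\phi(z)+\phi(i\sigma-z)|\rangle\le CL\delta^{-3},\qquad
\langle|\phi'(z)-\phi'(i\sigma-z)|\rangle\le CL\delta^{-4}.
$$

Take a smooth $\psi$ supported in $[2-\delta,2+\delta]$ with $\int\psi=1$, $|\psi|\le C/\delta$, and $|\psi'|\le C/\delta^2$. Integration by parts shows that

$$
\phi'(z)=\int\psi(\sigma)\big[\phi'(z)-\phi'(i\sigma-z)\big]d\sigma
+i\int\psi'(\sigma)\big[\phi(z)+\phi(i\sigma-z)\big]d\sigma.
$$

Hence $|\phi'|\le CL\delta^{-4}$ on $D_{\rho-2\delta}$. At the point $i\sigma_*/2\in D_1$, symmetry gives $\phi=0$, and $H\le m(1)$. Therefore $H\le m(1)+CL\delta^{-4}$ on $D_{\rho-2\delta}$. The sub-mean inequality for $W$ on discs of radius $\delta$ now gives

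$$
W\le m(1)+CL\delta^{-4}\quad\text{on }D_{r+2\delta}. \tag{17}
$$

*Step 2: a bound on $R$.* At most $C\nu$ of the $\xi_n$ lie in $D_{19}$. We can thus choose $r'\in[r+\delta,r+2\delta]$ so that $\partial D_{r'}$ is at distance at least $c\delta/\nu$ from every $\xi_n$. Let $\Sigma$ be the union of this circle and its horizontal diameter, which lies on $\operatorname{Im}z=1$. By (17) and Lemma VI.2(c),

$$
|f''+2g'|+|g''|\le M:=\exp\big(m(1)+CL\delta^{-4}\big)\quad\text{on }\Sigma.
$$

Adding multiples of $(0,1)$ and $(-z^2,z)$ to $(f,g)$ changes none of $U,A,B$. We may therefore assume $g(i)=g'(i)=0$. Integrating along $\Sigma$, we obtain

$$
U(z,w)=f'(i)(z-w)+O(M)\quad\text{on }\Sigma\times\Sigma.
$$

By (13) and Lemma VI.2(c), $|U(i,i+1)|\le Ce^{m(1)}$. Thus $|f'(i)|\le CM$, and $|U|\le CM$ on $\Sigma\times\Sigma$.

By the maximum principle, $|(z-w)R|\le Me^{C\nu}$ on $D_{r'}\times D_{r'}$. This function vanishes on the diagonal, so $R$ is an average of its $z$-derivative along the segment from $w$ to $z$. Cauchy's estimate gives $|R|\le Me^{C\nu}/\delta$ on $D_r\times D_r$. We have proved

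$$
T(r)\le C\delta^{-4}\Big(\nu+\log\frac{T(r+9\delta)}\delta\Big). \tag{18}
$$

*Step 3: absorption.* Let $\Theta=\sup_{9\le r<18}(18-r)^5T(r)$, which is finite and at least $2$. Since $18-(r+9\delta)=9\delta$, we have $T(r+9\delta)\le\Theta\delta^{-5}$. By (18),

$$
(18-r)^5T(r)\le C\delta\big(\nu+\log\Theta+6\log(1/\delta)\big)\le C(\nu+\log\Theta).
$$

Thus $\Theta\le C(\nu+\log\Theta)$, which implies $\Theta\le C\nu$. $\square$

### C. Proof of Proposition VI.1

Suppose that there are counterexamples with $\nu\to\infty$. For each of them, apply Lemma VI.4 and Lemma VI.3 with $\rho=5$ and $\delta=1$. This provides $\sigma_1\in[1,3/2]$ and $\sigma_2\in[5/2,3]$ such that

$$
\int_{D_5}|H_{\sigma_1}-H_{\sigma_2}|\le C\nu.
$$

Along a subsequence, $\sigma_j\to\bar\sigma_j$, and the harmonic functions $\nu^{-1}(H_{\sigma_1}-H_{\sigma_2})$ converge locally uniformly on $|z|<4$. Write the limit as $\operatorname{Re}\mathcal G$, with $\mathcal G$ holomorphic.

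Let $f_n,g_n\in\mathbb R$ be the residues of $f,g$ at $\xi_n$. From (13),

$$
R(\xi_n,i\sigma-\xi_n)=P'(\xi_n)P(i\sigma-\xi_n)\frac{f_n+i\sigma g_n}{2\xi_n-i\sigma}.
$$

For $\xi_n<4$, the last fraction is nonzero, and its modulus varies by a factor of at most $9$ over $\sigma\in[1,3]$. Consequently,

$$
(H_{\sigma_1}-H_{\sigma_2})(\xi_n)=\log\left|\frac{P(i\sigma_1-\xi_n)}{P(i\sigma_2-\xi_n)}\right|+O(1).
$$

With the principal square root, $\nu^{-1}\log|P(i\sigma-\xi)|\to\operatorname{Re}\sqrt{\xi-i\sigma}$ uniformly for $\xi\in[0,4]$ and $\sigma\in[1,3]$. The $\xi_n$ become dense in $(0,4)$. It follows that

$$
\mathcal G(z)+\overline{\mathcal G(\bar z)}
=\sqrt{z-i\bar\sigma_1}+\sqrt{z+i\bar\sigma_1}-\sqrt{z-i\bar\sigma_2}-\sqrt{z+i\bar\sigma_2}
$$

for $z\in(0,4)$. By the identity theorem, this holds for $|z|<4$ and $\operatorname{Re}z>0$.

The left-hand side is holomorphic at $i\bar\sigma_1$. Since $0<\bar\sigma_1<\bar\sigma_2$, the derivative of the right-hand side is unbounded there. This is a contradiction. $\square$

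### D. Proof of Theorem III.3

*Reduction to a scalar input.* For a one-torque feedback, we may assume $u_2=0$ by reflection. Then $v_1=v_2$, and we set $j=1$. For a symmetric feedback, we consider motions whose odd modes vanish. Then $v_1=0$, and we set $j=2$.

In both cases the modes $n\in j\mathbb N^*$ form a closed system driven by $v_2$. Let $k_n,l_n$ now denote the second components of the gains in (3). Define

$$
\mathcal M_1=1+\sum_{n\in j\mathbb N^*}\frac{k_n+sl_n}{\Delta_n},\qquad
\chi_1(s,\mu)=\mathcal M_1\prod_{n\in j\mathbb N^*}\frac{\Delta_n}{a_n^2}.
$$

By Cauchy-Schwarz, $\sum_n(|k_n|/a_n^2+|l_n|/a_n)<\infty$, so $\chi_1$ is entire. By (5) and dominated convergence, $\mathcal M_1(i\omega,\mu)\to1$ as $|\omega|\to\infty$, uniformly for $|\mu|\le\beta$.

*Existence of an imaginary root.* Put $\Lambda=\sqrt{\gamma-\beta_0}/21$ and $\nu=\sqrt\Lambda/j$, so that $a_{jn}=\Lambda\xi_n$. Replace $(z,w)$ by $(\Lambda z,\Lambda w)$ in (4). Then $\chi_1$ is the function $R$ of (13) for

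$$
f(z)=z+\frac1{\Lambda^2}\sum_{n\ge1}k_{jn}\Big(\frac1{\xi_n-z}-\frac1{\xi_n}\Big),\qquad
g(z)=-\frac1{2\alpha\Lambda}\sum_{n\ge1}\frac{l_{jn}}{\xi_n-z}.
$$

Take $\gamma_*=441(2\nu_0)^4$, so that $\nu\ge\nu_0$. Proposition VI.1 gives a zero $(i\omega_0,\mu_0)$ of $\chi_1$, with $\omega_0$ real and

$$
|\omega_0|\ge\frac\Lambda{2\alpha},\qquad
|\mu_0|\le\Big(\frac94+400\Big)\Lambda^2<\gamma-\beta_0.
$$

Thus $\chi_1(i\omega_0,\cdot)$ vanishes in the disc $|\mu-\beta_0|<\gamma$. For large $|\omega|$, the function $\chi_1(i\omega,\cdot)$ has no zero in the closed disc. By the argument principle, there is a zero $(i\omega,\mu)$ with $|\omega|\ge|\omega_0|$ and $|\mu-\beta_0|=\gamma$.

Since $2\pi/|\omega|\le4\pi\alpha/\Lambda=\ell$, every closed interval of length $\ell$ contains a delay $h$ with $\mu=\beta_0+\gamma e^{-i\omega h}$.

*The periodic solution.* At most one $\Delta_n$ vanishes at $(i\omega,\mu)$, because $\operatorname{Re}(\Delta_n-\Delta_m)=a_n^2-a_m^2$. If this happens for some $n\in j\mathbb N^*$, then $\chi_1=0$ forces $k_n+i\omega l_n=0$. In that case $y=e^{i\omega t}\sin(n\pi x)$ solves the closed loop.

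Otherwise $\mathcal M_1=0$, and (2)–(3) are solved by

$$
v_2=e^{i\omega t},\qquad q_n=-\frac{b_n}{\Delta_n}e^{i\omega t}\quad(n\in j\mathbb N^*),
$$

with all other modes zero. This solution is classical: it differs from the cubic polynomial lifting the boundary torques by a sine series with coefficients $O(n^{-5})$. In both cases the real part is a nonzero periodic solution. $\square$

## VII. Example

A threshold in Theorem III.3 is necessary. Suppose that $\beta<16\pi^4$, and consider

$$
u_1=\frac{15\pi^4q_1+6\alpha\pi^2\dot q_1}{\sqrt2\,\pi},\qquad u_2=0.
$$

With $N_0=1$, (7) gives $\chi=\Delta_1+15\pi^4+6\alpha\pi^2s=\Delta_2$. By (5), this has no zero in $\Omega$. Lemma V.1 shows that one torque then achieves (8), and so $\gamma_*\ge16\pi^4$.

This covers the parameters $\alpha=1.5$ and $\beta_0=\gamma=50$ used in [1]. For constant or sufficiently slow delays, the gap between one and two torques in that example can be removed by changing the gain. For $\gamma-\beta_0\ge\gamma_*$, no choice of gain removes it.

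## VIII. Conclusion

Two end torques always allow a linear memoryless feedback of finite order to stabilize the damped beam for all constant state-delays. When $\gamma-\beta_0$ is large, any such feedback must use both torques and couple the odd and even modes. Otherwise its delay margin is at most $84\pi\alpha/\sqrt{\gamma-\beta_0}$.

The constant $\gamma_*$ was not computed, and we do not claim that the exponent $1/2$ is optimal. The obstruction does not address dynamic or nonlinear controllers, or a gain tuned to one known value of the delay.

## Appendix: Proof of Lemma VI.2

(a) Compose $\phi$ with an automorphism of $D_r$ sending the center to $z_0$. The sub-mean inequality gives $\phi(z_0)\le\int_{D_r}\phi\,\varpi$ for a weight satisfying $c\le\varpi\le C$. Hence $c\int\phi^-\le C\int\phi^+-\phi(z_0)$.

(b) In the interior of $D_r$, write $\varphi=\mathcal Be^{-\psi}$. Here $\mathcal B$ is the finite Blaschke product with the zeros $z_j$ of $\varphi$, and $\operatorname{Re}\psi\ge0$. Put $\delta_j=r-|z_j-i|$. The lower bound at $z_0$ gives $\operatorname{Re}\psi(z_0)\le\tau$ and $\sum_j\delta_j\le C\tau$.

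By the Herglotz representation, $|\psi'|+|\psi''|\le C\tau\delta^{-3}$ on $D_{r-2\delta}$. The logarithmic derivative of the $j$th Blaschke factor is bounded by $C\delta_j|z-z_j|^{-2}$, and its derivative by $C\delta_j|z-z_j|^{-3}$.

Let $d(z)$ be the minimum of $\delta$ and the distances from $z$ to the zeros in $D_{r-\delta}$. On $D_{r-2\delta}$, we obtain

$$
|\varphi'/\varphi|+|(\varphi'/\varphi)'|\le C\tau\,d(z)^{-3}.
$$

The function to be averaged is therefore at most $C\log(\tau/d(z))$. There are at most $C\tau/\delta$ zeros in $D_{r-\delta}$, so the mean of $d^{-1/2}$ on the segment is at most $C\tau\delta^{-3/2}$. Concavity of the logarithm gives the claim.

(c) The upper bounds follow from $|P(z)|\le e^{\nu\sqrt{|z|}}$ and Cauchy's estimate. For the lower bound, let $\zeta=\nu\sqrt z$ with $\operatorname{Re}\zeta\ge0$, and let $n\pi$ be a multiple of $\pi$ nearest to $\zeta$. Then $|\sin\zeta|\ge\frac2\pi|\zeta-n\pi|$.

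If $n=0$, this gives $|P(z)|\ge2/\pi$. Otherwise $|\zeta+n\pi|\le3|\zeta|$, and so $|P(z)|\ge2|z-\xi_n|/(3\pi|z|)$. Both bounds imply the claim on $D_{18}$. $\square$
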